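\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\medskip}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\num}[1]{\underline{#1}}

\title{Coalgebraic Logic Programming:\\ the Limits of Guardedness Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy execution in coalgebraic logic programming requires a program to be
well-founded: all its coinductive trees must be finite. Guardedness checks try
to establish this by inspecting the loops in finitely many trees. We show that
no such method can be both terminating and sound if it rejects only programs
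with an unguarded loop. In fact, no algorithm separates the clauses whose loops
are all guarded from those that are not well-founded, even for a single clause
of fixed arity, with two body atoms, over zero and successor. For a clause with
one body atom, well-foundedness is decidable in polynomial time. Yet, allowing
a binary constructor and repeated head variables, it is undecidable whether all
loops of such a clause pass the constructor-counting test of Komendantskaya,
Power and Schmidt. We deduce a classification by call graphs: a terminating,
sound check that accepts every program whose loops are all guarded exists
exactly when no predicate has two recursive calls.
\end{abstract}

\section{Introduction}

The unit of computation in coalgebraic logic programming, or CoALP, is the
\emph{coinductive tree}~\cite{KPS}. It records everything that can be derived
from an atom by term matching. An infinite computation is presented lazily, as
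a sequence of such trees, and this is possible only if each tree is finite.
Programs with that property are called \emph{well-founded}. For example, the
clause
\[
\texttt{stream(scons(x,y))} \;\gets\; \texttt{bit(x)},\ \texttt{stream(y)}
\]
is well-founded, as each recursive call consumes an \texttt{scons}.

Komendantskaya, Power and Schmidt~\cite{KPS} turn this observation into three
\emph{guardedness checks}. Whenever a predicate recurs on a branch of a tree,
forming a \emph{loop}, some constructor must have become less frequent in some
argument. Their checks inspect the trees of the clause heads. They point out
that this is not enough, using the program \texttt{P4}:
\[
\texttt{Q(s(x),y)} \gets \texttt{P(x,y)} \qquad\qquad
\texttt{P(t(x),y)} \gets \texttt{Q(y,y)}.
\]
Neither head generates a loop, but the tree of \texttt{Q(s(t(x)),s(t(x)))} is
infinite. Their remedy is to inspect suitably chosen instances of the heads as
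well; the choice is left unspecified.

Two later papers propose a choice. Heras, Komendantskaya and
Schmidt~\cite{HKS} generate the instances by coinductive derivations, and leave
termination and soundness of their procedure as a challenge. Komendantskaya,
Johann and Schmidt~\cite{KJS} compare atoms by a contraction ordering, and
present a procedure that is stated to be terminating and sound. None of these
papers tries to accept every well-founded program, which is well known to be
impossible. The aim is more modest: a program may be rejected as soon as one
unguarded loop is found. So only the \emph{universally guarded} programs, those
with no unguarded loop in any tree, have to be accepted.

In this paper, we determine when that modest aim can be met. The answer depends
on the number of recursive calls. After giving the definitions in
Section~\ref{sec:back}, we study one recursive call per predicate in
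Section~\ref{sec:one}. There, well-foundedness itself is decidable in
polynomial time, by an adaptation of classical work on one rewrite
rule~\cite{DL,Dev,KMNS}. Our first main result, Theorem~\ref{th:count}, is that
universal guardedness is nevertheless undecidable for a single clause with one
body atom, over one constant and one binary constructor. Thus the property that
was introduced to approximate well-foundedness is undecidable in a case where
well-foundedness is easy. The proof expresses Diophantine equations by counting
constructors.

With two recursive calls, the aim cannot be met. Our second main result,
Theorem~\ref{th:insep} in Section~\ref{sec:two}, gives one clause with two body
atoms, over $0$ and $s$, containing a numeral as a parameter. For each value of
the parameter, either some ground atom is its own descendant, or every loop in
every tree replaces some argument by a proper subterm. No algorithm tells which
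case holds. So no computable choice of substitutions completes the checks
of~\cite{KPS}, and neither of the procedures of~\cite{HKS,KJS} can be both
terminating and sound. The same construction shows that well-foundedness is
$\Pi^0_2$-complete for single clauses with two body atoms that pass all three
checks.

In Section~\ref{sec:graphs}, we extend these results to a classification of all
call graphs. Section~\ref{sec:concl} lists some remaining questions.

\section{Coinductive Trees and their Loops}\label{sec:back}

We recall the notions we need from~\cite{KPS}, and then extend the guardedness
condition from clause heads to all goals.

\subsection{Background Definitions}

Terms and atoms are finite and first-order, and a program is a finite set of
Horn clauses. We identify a clause with the program consisting of it alone.
Substitutions are written on the right, $\Var(t)$ is the set of variables of
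$t$, and $\#_f(t)$ is the number of occurrences of the function symbol $f$ in
$t$. A variable of a clause is \emph{existential} if it does not occur in the
head.

\begin{definition}
A \emph{path} of a program $P$ is a finite or infinite sequence of atoms
$A_0,A_1,\ldots$ such that, for each step, there are a clause
$H\gets B_1,\ldots,B_k$ of $P$, an index $j$ and a substitution $\theta$ with
$A_n=H\theta$ and $A_{n+1}=B_j\theta$. Here $\theta$ sends the existential
variables to distinct variables that do not occur in $A_0,\ldots,A_n$. The
\emph{length} of a path is its number of steps.
\end{definition}

Up to the names of fresh variables, the paths starting at $A$ are the sequences
of and-nodes met on descending from the root of the coinductive tree of $A$.
That tree is finitely branching. So $P$ is \emph{well-founded} if and only if
it has no infinite path.

We allow goals to contain function symbols that do not occur in $P$. This does
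not affect well-foundedness. Indeed, in a path, one can replace the maximal
subterms rooted at such symbols by new variables, using the same variable
exactly for equal subterms, and the result is again a path. We call this
operation \emph{abstraction}. Our other results also hold if goals are confined
to the symbols of the program, as all the unguarded loops we construct use only
those symbols.

\begin{definition}
The \emph{call graph} of $P$ is the directed multigraph whose vertices are the
predicates of $P$, with one edge for each clause and each atom in its body,
leading from the predicate of the head to that of the atom. An edge is a
\emph{recursive call} if it lies on a directed cycle. A multigraph is
\emph{flat} if at most one recursive call leaves each vertex, and a program is
flat if its call graph is.
\end{definition}

The program \texttt{P4} is flat. So are all the other programs used to motivate
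the checks in~\cite[Section 4.2]{KPS}, apart from \texttt{P5}.

\subsection{Guardedness for All Goals}\label{sec:guard}

Call a pair of atoms $Q(t_1,\ldots,t_N)$, $Q(t'_1,\ldots,t'_N)$ \emph{guarded}
if the clause $Q(\bar t)\gets Q(\bar t')$ passes Guardedness checks 1 and 2
of~\cite{KPS}. That is, there are a position $i$ and a function symbol $f$ such
that $\#_f(t'_i)<\#_f(t_i)$, and such that the variables below $f$ in $t'_i$
(all variables of $t'_i$, if $f$ does not occur there) occur below $f$ in
$t_i$. We use only two consequences of this definition.
\begin{itemize}
\item[(G1)] If the pair is guarded, then $\#_f(t'_i)<\#_f(t_i)$ for some $i$
and $f$.
\item[(G2)] If some $t_i$ has root $f$, with $\#_f(t'_i)<\#_f(t_i)$ and
$\Var(t'_i)\subseteq\Var(t_i)$, then the pair is guarded.
\end{itemize}

\begin{definition}
A \emph{loop} is a path $A_0,\ldots,A_n$ with $n\geq1$ in which $A_0$ and $A_n$
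have the same predicate. It is \emph{guarded} if the pair $A_0,A_n$ is. A
program is \emph{universally guarded} if all its loops are guarded.
\end{definition}

Note that an atom is compared with every ancestor that has its predicate. The
definition in~\cite{KPS} speaks of a child node, but the examples and the
termination argument there require descendants, and~\cite{KJS} uses
descendants explicitly.

In these terms, a program passes Checks 1 and 2 if each head forms a guarded
pair with each of its body atoms that has the same predicate. It passes Check 3
if all loops in the trees of the clause heads are guarded. A universally
guarded program passes all three. It is also well-founded: by Dickson's lemma,
an infinite path contains two atoms with the same predicate such that no count
$\#_f(t_i)$ is smaller in the later one, and (G1) applies. For the same reason,
one can decide whether all loops in one given tree are guarded.

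Finite paths can be enumerated, so universal guardedness is a $\Pi^0_1$
property. Well-foundedness is a $\Pi^0_2$ property, as it says that every goal
has a bound on the length of its paths.

\section{One Recursive Call}\label{sec:one}

We first decide well-foundedness for flat programs, and then show that
universal guardedness is undecidable for them. Both arguments use the following
notion.

\begin{definition}
A \emph{rule} $\ell\to r$ is a pair of terms with
$\Var(r)\subseteq\Var(\ell)$. A \emph{chain} of the rule is a non-empty, finite
or infinite sequence of substitutions $\sigma_0,\sigma_1,\ldots$ on
$\Var(\ell)$ with $r\sigma_\tau=\ell\sigma_{\tau+1}$ for consecutive members.
Its \emph{length} is its number of members.
\end{definition}

\subsection{Deciding Well-foundedness}

The halting problem for one rule applied at the root was solved by Devienne and
Leb\`egue using weighted graphs~\cite{DL,Dev}, and we claim no novelty for
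decidability in that case. We include a short reduction to semi-unification,
which gives a polynomial bound and accommodates mutual recursion and
existential variables.

The \emph{uniform semi-unification problem} asks, given terms $\ell$ and $r$,
whether $\ell\theta\rho=r\theta$ for some substitutions $\theta$ and $\rho$. It
is decidable in polynomial time~\cite{KMNS,OS}, and is a familiar sufficient
condition for non-termination of rewriting~\cite{KMNS}. For chains, it is also
necessary.

\begin{lemma}\label{lem:semi}
A rule $\ell\to r$ has an infinite chain if and only if
$\ell\theta\rho=r\theta$ for some $\theta$ and $\rho$.
\end{lemma}

\begin{proof}
Given $\theta$ and $\rho$, put $\sigma_n=\theta\rho^n$.

Conversely, let $\sigma_0,\sigma_1,\ldots$ be a chain. Take disjoint copies
$x^{(n)}$, $n\geq0$, of the variables of $\ell$, and write $\ell^{(n)}$ and
$r^{(n)}$ for the corresponding copies of $\ell$ and $r$. Define substitutions
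by $x^{(n)}\sigma=x\sigma_n$ and $x^{(n)}S=x^{(n+1)}$.

Call an equivalence relation on terms in these variables \emph{closed} if it
relates $f(t_1,\ldots,t_k)$ to $f(u_1,\ldots,u_k)$ exactly when it relates each
$t_i$ to $u_i$. Let $\sim$ be the least closed equivalence with
$r^{(n)}\sim\ell^{(n+1)}$ for all $n$. The relations $t\sigma=u\sigma$ and
$tS\sim uS$ are closed equivalences containing these pairs. So $t\sim u$
implies both $t\sigma=u\sigma$ and $tS\sim uS$.

We choose a representative $t\nu$ of the class of $t$, by induction on the size
of $t\sigma$. If the class contains only variables, choose one of them. If it
contains $f(t_1,\ldots,t_k)$, choose $f(t_1\nu,\ldots,t_k\nu)$. This is well
defined: two non-variable members of a class have the same root, because
$\sigma$ unifies them, and so their arguments are equivalent. By construction,
$\nu$ commutes with function symbols, and so is a substitution.

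Now $\ell^{(0)}\nu\sim\ell^{(0)}$, whence
$\ell^{(0)}\nu S\sim\ell^{(1)}\sim r^{(0)}$, and so
$\ell^{(0)}\nu S\nu=r^{(0)}\nu$. Put $x\theta=x^{(0)}\nu$ and $\rho=S\nu$.
\end{proof}

\begin{theorem}[Flat programs]\label{th:flat}
Well-foundedness of flat programs is decidable in polynomial time.
\end{theorem}

\begin{proof}
Splitting each clause into one clause per body atom preserves the paths and the
call graph. So assume that all clauses have the form $H\gets B$.

We first remove existential variables. Give each predicate a new last argument,
which is a new variable $y$ in every head and $d(y)$ in every body. Replace
each existential variable $z$ by $g_z(y)$. Here $d$ and the $g_z$ are new
function symbols. An infinite path of the old program gives one of the new
program: append $d^n(y)$ to the $n$th atom, and substitute $g_z(d^n(y))$ for
the variable created for $z$ in the step leaving that atom.

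Conversely, let $A_0,A_1,\ldots$ be an infinite path of the new program. The
last argument of $A_n$ is $d^n(\kappa)$, for a fixed term $\kappa$. By
induction, a subterm of $A_n$ with root $g_z$ is either a subterm of $A_0$ or
of the form $g_z(d^i(\kappa))$ with $i<n$. So, once $n$ exceeds the size of
$A_0$, the terms $g_z(d^n(\kappa))$ do not occur in $A_0,\ldots,A_n$. From that
point on, delete the last arguments and apply abstraction. These terms become
distinct fresh variables, and we obtain an infinite path of the old program.

An infinite path eventually stays in one strongly connected component of the
call graph. By flatness, that component is a single cycle, with clauses
$H_i\gets B_i$, indexed modulo $k$, such that $B_i$ and $H_{i+1}$ have the same
predicate. Rename these clauses apart, regard atoms as terms, and form the rule
\[
\ell=\langle H_0,H_1,\ldots,H_{k-1}\rangle\;\to\;
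r=\langle B_{k-1},B_0,\ldots,B_{k-2}\rangle .
\]
If $(\sigma_n)$ is an infinite chain, then
$B_n\sigma_n=H_{n+1}\sigma_{n+1}$, so the atoms $H_n\sigma_n$ form an infinite
path. Conversely, suppose $A_n=H_n\theta_n$ and $A_{n+1}=B_n\theta_n$ for all
$n$. Let $\sigma_n$ be the union of $\theta_n,\ldots,\theta_{n+k-1}$, which
have disjoint domains. Both $r\sigma_n$ and $\ell\sigma_{n+1}$ consist of
$A_{n+1},\ldots,A_{n+k}$, with $A_j$ in place $j \bmod k$. So $(\sigma_n)$ is
an infinite chain.

By Lemma~\ref{lem:semi}, it remains to solve one uniform semi-unification
problem of polynomial size for each cycle.
\end{proof}

\begin{example}
For \texttt{P4}, the rule is
$\langle Q(s(x),y),P(t(x'),y')\rangle\to\langle Q(y',y'),P(x,y)\rangle$. Its
two sides become equal on substituting $t(x')$ for $x$, and $s(t(x'))$ for $y$
and $y'$. This recovers the goal mentioned in the Introduction.
\end{example}

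\subsection{Counting Constructors}

We now consider clauses over a constant $0$ and a binary constructor, written
$[t,u]$. Let $|t|$ be the number of occurrences of the binary constructor in
$t$.

\begin{example}
The clause $Q([[0,[0,y]],z])\gets Q([y,[z,z]])$ is well-founded, and it passes
Checks 1--3. It is not universally guarded: for $y=0$ and $z=[0,0]$, both atoms
contain four binary constructors and five zeros.
\end{example}

A goal can thus supply numbers that change the outcome of the count. We shall
let it supply a solution of a Diophantine system. The first step is to make the
arguments of a predicate measure quantities of our choice.

A \emph{weight} for a rule $\ell\to r$ is an expression
$\varphi=\lambda+\sum_{x\in\Var(\ell)}\lambda_x|x|$ with integer coefficients.
Given a chain $\sigma_0,\ldots,\sigma_{n-1}$, put
\[
\varphi(\tau)=\lambda+\sum_x\lambda_x|x\sigma_\tau|,\qquad
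\tot(\varphi)=\sum_{\tau=0}^{n-1}\varphi(\tau).
\]

\begin{lemma}\label{lem:weights}
Given a rule over $0$ and $[-,-]$, and weights $\varphi_1,\ldots,\varphi_N$
with $N\geq1$, one can compute a well-founded clause $H\gets B$ over the same
symbols, with one predicate and no existential variables, such that $B$ is not
an instance of $H$ and the following hold.
\begin{enumerate}
\item If the clause has an unguarded loop of length $n$, then the rule has a
chain of length $n$ with $\tot(\varphi_i)\geq0$ for all $i$.
\item If the rule has a finite ground chain over $0$ and $[-,-]$ with
$\tot(\varphi_i)\geq0$ for all $i$, then the clause has an unguarded loop.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose terms $p_i,q_i$ in the variables of $\ell$ such that
$|q_i\sigma|-|p_i\sigma|$ is the value of $\varphi_i$ at $\sigma$, for every
$\sigma$. To do so, start with $0$ for both. Use the operation $t\mapsto[x,t]$
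to add $\lambda_x$ copies of $x$ to $q_i$, or $-\lambda_x$ copies to $p_i$,
according to sign. Then correct the constant by applying $t\mapsto[0,t]$
repeatedly to one of the two terms.

With new variables $y_i,z_i$, let $H=Q(t_1,\ldots,t_N)$ and
$B=Q(t'_1,\ldots,t'_N)$, where
\[
t_i=\big[\,\ell,\ \big[\,[[r,p_i],y_i],\ z_i\,\big]\big],\qquad
t'_i=\big[\,r,\ \big[\,y_i,\ [[\ell,q_i],z_i]\,\big]\big].
\]
Then $\Var(t_i)=\Var(t'_i)$ and
$|t'_i\sigma|-|t_i\sigma|=|q_i\sigma|-|p_i\sigma|$. The atom $B$ is not an
instance of $H$, as it has the variable $y_1$ where $H$ has a constructor. The
equation $B\sigma_\tau=H\sigma_{\tau+1}$ says exactly that, for all $i$,
\begin{equation}\label{eq:step}
r\sigma_\tau=\ell\sigma_{\tau+1},\quad
y_i\sigma_\tau=[[r,p_i],y_i]\sigma_{\tau+1},\quad
z_i\sigma_{\tau+1}=[[\ell,q_i],z_i]\sigma_\tau .
\end{equation}
The value of $y_1$ therefore shrinks at each step, and the clause is
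well-founded.

The substitutions used in a loop of length $n$ give a chain of length $n$.
Between the ends of the loop, the $i$th argument keeps its set of variables,
and its number of binary constructors changes by $\tot(\varphi_i)$. Its root is
the binary constructor. So (G2) proves the first claim.

For the second, extend the given chain $\sigma_0,\ldots,\sigma_{n-1}$ by
$z_i\sigma_0=0$, $y_i\sigma_{n-1}=0$ and~(\ref{eq:step}). This gives a ground
loop from $H\sigma_0$ to $B\sigma_{n-1}$, between whose ends no argument loses
binary constructors. Nor does any lose zeros, since a ground term $t$ has
$|t|+1$ of them. By (G1), the loop is unguarded.
\end{proof}

It is classical that iterating a substitution produces polynomial and
exponential growth~\cite{RS}. The difficulty here is that a chain may start
anywhere, so that we cannot prescribe initial values. We shall force them to
vanish by inequalities between totals. Those inequalities determine a quadratic
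quantity only modulo the length of the chain, and an exponential quantity is
used to certify that the chain is long enough for this not to matter.

\begin{theorem}[Undecidability of universal guardedness]\label{th:count}
Universal guardedness is $\Pi^0_1$-complete for single clauses with one body
atom, over one constant and one binary constructor. This remains so for clauses
that have no existential variables, are well-founded, and pass Checks 1--3.
\end{theorem}

\begin{proof}
Solvability of polynomial equations in natural numbers is
$\Sigma^0_1$-complete~\cite{Mat}. By naming intermediate values and using
$ab=\binom{a+b}{2}-\binom a2-\binom b2$, so is solvability in natural numbers
$a_1,\ldots,a_k$ of finite systems of equations
\begin{equation}\label{eq:dioph}
c_0+\sum_{j=1}^k c_ja_j+\sum_{j=1}^k d_j\binom{a_j}{2}=0
\end{equation}
with integer coefficients. From such a system, we construct a clause that is
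universally guarded if and only if the system has no solution.

\medskip\noindent\emph{The rule.} Take variables $x_j,v_j$ for
$0\leq j\leq k$, variables $S_j,T_j,E_j$ for $j\in\{0,\ldots,k,*\}$, and a
variable $w$. Let $x_*$ stand for the constant $0$. Consider the pairs
\[
\begin{array}{ll}
w\to[0,0], & \\[2pt]
[x_j,v_j]\to v_j & (0\leq j\leq k),\\[2pt]
S_j\to[x_j,S_j],\quad T_j\to[S_j,T_j],\quad E_j\to[x_j,[E_j,E_j]]\quad
 & (j\in\{0,\ldots,k,*\}).
\end{array}
\]
Let $\ell$ and $r$ be the lists of the left and right sides, in the same order,
formed by nesting $[-,-]$. For $0\leq j\leq k$, define weights
\[
\xi_j=|x_j|,\quad \alpha_j=|S_j|-|S_*|,\quad \beta_j=|T_j|-|T_*|,\quad
\gamma_j=|E_j|-|E_*|,
\]
and put $\omega=1-|w|$. In a chain of length $n$, for $\tau<n-1$, we have
$\omega(\tau+1)=0$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
\alpha_j(\tau+1)&=\alpha_j(\tau)+\xi_j(\tau),\\
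\beta_j(\tau+1)&=\beta_j(\tau)+\alpha_j(\tau),\\
\gamma_j(\tau+1)&=2\gamma_j(\tau)+\xi_j(\tau).
\end{aligned}
\end{equation}
Suppose that $\xi_j$ is $1$ at time $n-1-a_j$, where $0\leq a_j<n$, and $0$ at
all other times. Summing~(\ref{eq:rec}) then gives
\begin{equation}\label{eq:tot}
\begin{aligned}
\tot(\alpha_j)&=n\,\alpha_j(0)+a_j,\\
\tot(\beta_j)&=n\,\beta_j(0)+\tbinom n2\alpha_j(0)+\tbinom{a_j}{2},\\
\tot(\gamma_j)&=(2^n-1)\,\gamma_j(0)+2^{a_j}-1 .
\end{aligned}
\end{equation}

\medskip\noindent\emph{The conditions.} We impose the following on a chain of
length $n$.
\begin{itemize}
\item[(C1)] $\tot(\xi_j)=\tot(\omega)$ for $0\leq j\leq k$.
\item[(C2)] $\tot(\alpha_0)=n/2$.
\item[(C3)] $\tot(\alpha_j)$, $\tot(\beta_j)$ and $\tot(\gamma_j)$ lie between
$0$ and $n/2$ inclusive, for $1\leq j\leq k$.
\item[(C4)] $\tot\big(c_0\omega+\sum_{j=1}^k(c_j\alpha_j+d_j\beta_j)\big)=0$
for each equation~(\ref{eq:dioph}).
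\end{itemize}
Since $n=\tot(1)$, these amount to finitely many inequalities
$\tot(\varphi_i)\geq0$, with weights that do not depend on $n$. Let $H\gets B$
be the clause given by Lemma~\ref{lem:weights}.

\medskip\noindent\emph{An unguarded loop gives a solution.} By the lemma, it
gives a chain satisfying (C1)--(C4). We have
$\tot(\omega)=1-|w\sigma_0|\leq1$, and $\tot(\omega)\geq0$ by (C1). If this
total were $0$, then $\xi_0$ would vanish, and $\alpha_0$ would be a constant
integer, contradicting (C2). So $\tot(\omega)=1$. Each $\xi_j$ takes
non-negative integer values with sum $1$, and so~(\ref{eq:tot}) holds for some
$a_j$ with $0\leq a_j<n$.

Fix $j\geq1$, and use (C3) three times. Both $\tot(\alpha_j)$ and $a_j$ are
non-negative and less than $n$, so $\alpha_j(0)=0$. Both $\tot(\gamma_j)$ and
$2^{a_j}-1$ are non-negative and less than $2^n-1$, so $\gamma_j(0)=0$.
Consequently,
\[
\tbinom{a_j}{2}\;\leq\;2^{a_j}-1\;=\;\tot(\gamma_j)\;<\;n .
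\]
Thus both $\tot(\beta_j)$ and $\binom{a_j}{2}$ are non-negative and less than
$n$, so $\beta_j(0)=0$. We have shown that $\tot(\alpha_j)=a_j$ and
$\tot(\beta_j)=\binom{a_j}{2}$. By (C4), the $a_j$ solve the system.

\medskip\noindent\emph{A solution gives an unguarded loop.} Choose an even
$n\geq2$ with $n/2\geq2^{a_j}$ for $1\leq j\leq k$, and put $a_0=n/2$. Let
$x_j\sigma_\tau$ be $[0,0]$ if $\tau=n-1-a_j$, and $0$ otherwise. Put
$v_j\sigma_{n-1}=0$ and $v_j\sigma_\tau=[x_j,v_j]\sigma_{\tau+1}$. Let all the
other variables be $0$ at time $0$, their later values being determined by the
rule. This is a ground chain with $\tot(\omega)=1$. By~(\ref{eq:tot}), it
satisfies (C1)--(C4), and the lemma gives an unguarded loop.

\medskip
Finally, (C2) cannot hold for $n=1$, so all loops of length one are guarded. As
$B$ is not an instance of $H$, the only loop in the tree of $H$ is the pair
$H,B$. So the clause passes Checks 1--3.
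\end{proof}

The proof uses repeated variables in the head, and the arity grows with the
system. It is specific to the counting test of~\cite{KPS}; we make no
corresponding claim for the contraction ordering of~\cite{KJS}.

\section{Two Recursive Calls}\label{sec:two}

Theorem~\ref{th:count} does not preclude a sound check that accepts all
universally guarded programs: for flat programs, Theorem~\ref{th:flat} provides
one. We now show that a second body atom does preclude it.

Several undecidability results for one rule or one clause are known.
Termination of one rewrite rule is undecidable~\cite{Dau}, and Geser et
al.~\cite{GMOZ} prove relative undecidability for a hierarchy of termination
properties of one rule. Those results allow rewriting below the root, which
does not occur in coinductive trees, cf.~\cite{FK}. Halting of one binary
clause is undecidable~\cite{DLR}, but for a given goal and with full
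unification. Implication between Horn clauses is undecidable with two body
atoms~\cite{MP}, and again concerns a given goal. In our problem, \emph{every}
loop from \emph{every} goal has to be guarded, including loops that start or
end at atoms that encode no legitimate computation.

\subsection{Register Systems in One Clause}

We use the constant $0$ and a unary symbol $s$. The \emph{numeral} $\num v$,
for $v\geq0$, is $s^{v+2}(0)$. The two extra symbols allow a failed decrement
to be written down before it is detected.

\begin{definition}\label{df:reg}
A \emph{register system} $R$ with $d$ registers consists of
\begin{itemize}
\item a $d$-tuple $\bar\pi$, whose $i$th entry is a numeral or $s(s(y_i))$;
\item \emph{instructions} $\bar r_0,\ldots,\bar r_{m-1}$, with $m\geq2$, each a
$d$-tuple whose entries are numerals or terms $s^j(x_i)$, with $j\geq0$ and
$1\leq i\leq d$.
\end{itemize}
A \emph{configuration} is a $d$-tuple of terms. It is \emph{admissible} if it
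is an instance of $\bar\pi$, and \emph{positive} if it has the form
$c=(s(t_1),\ldots,s(t_d))$. For such a positive $c$, the result $r_k(c)$ of
the $k$th instruction is $\bar r_k$ with each $t_i$ substituted for $x_i$.

Consider sequences of configurations in which each is the result of applying an
instruction to its predecessor. Such a sequence is a \emph{run} if all its
members are admissible. It is a \emph{near-run} if it is finite, has at least
two members, and all members except possibly the last two are admissible.
\end{definition}

If $c$ is admissible, then $c$ and all the $r_k(c)$ are positive.

Write $s(\bar x)$ for $(s(x_1),\ldots,s(x_d))$. Take a new variable $w$ and
$d$-tuples $\bar z_1,\ldots,\bar z_{m-1}$ of new variables. Define $C(R)$ to be
the clause
\begin{eqnarray*}
Q(s(w);\ \bar\pi;\ s(\bar x);\bar z_1;\ldots;\bar z_{m-1}) & \gets &
Q(w;\ \bar\pi;\ \bar z_1;\ldots;\bar z_{m-1};\bar z_{m-1}),\\
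 & & Q(s^m(0);\ s(\bar x);\ \bar r_0;\ldots;\bar r_{m-1}).
\end{eqnarray*}
The semicolons merely group the $1+d(m+1)$ arguments. We call the groups the
\emph{timer}, the \emph{current configuration}, and \emph{rows}
$0,\ldots,m-1$. No variable is repeated in the head, and none is existential.
An atom matches the head exactly when its timer has root $s$, its current
configuration is admissible, and its row $0$ is positive.

A step through the first body atom is a \emph{skip}: it shortens the timer and
shifts the rows. A step through the second is a \emph{take}: it makes row $0$
the current configuration $c$, and fills row $k$ with $r_k(c)$. Observe that
\begin{equation}\label{eq:shift}
\mbox{after $j$ skips, row $k$ holds the former row $\min(k+j,m-1)$.}
\end{equation}

Call a loop \emph{structural} if some argument is $s^j(t)$ in its first atom
and $t$ in its last, with $j\geq1$. By (G2), structural loops are guarded.

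\begin{lemma}\label{lem:compile}
Let $R$ be a register system.
\begin{enumerate}
\item $C(R)$ is well-founded if and only if $R$ has no infinite run.
\item If a ground run of $R$ repeats a configuration, then $C(R)$ has a loop
from a ground atom to itself.
\item Suppose that, for every near-run, some register holds $s^j(t)$ in the
first configuration and $t$ in the last, with $j\geq1$. Then every loop of
$C(R)$ is structural.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible $c$, put $A(c)=Q(s^m(0);c;r_0(c);\ldots;r_{m-1}(c))$. Suppose
$r_k(c)$ is also admissible. Then $k$ skips and one take lead from $A(c)$ to
$A(r_k(c))$. Each step is possible because all the rows are positive and $k<m$.
So runs give paths, proving the second claim and one half of the first.

An infinite path has infinitely many takes, since skips shorten the timer. All
its atoms match the head, so all the configurations taken are admissible.
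By~(\ref{eq:shift}), each one after the first is the result of applying an
instruction to the previous one. They form an infinite run, proving the other
half.

For the third claim, a loop without takes is structural because of the timer.
So consider a loop that takes $c_0,\ldots,c_{n-1}$, with $n\geq1$. Let $j$ be
the number of skips before the first take, and put $k=\min(j,m-1)$.
By~(\ref{eq:shift}), $c_0$ is row $k$ of the first atom of the loop. Define
$c_n$ to be \emph{the same row} $k$ of the last atom. Again
by~(\ref{eq:shift}), each of $c_1,\ldots,c_n$ is the result of applying an
instruction to its predecessor. For $i\leq n-2$, the configuration $c_i$ is
current in an atom from which the loop continues, and so is admissible. Thus
$c_0,\ldots,c_n$ is a near-run. Its first and last configurations occupy the
same argument positions, so the hypothesis makes the loop structural.
\end{proof}

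\subsection{Guarded Clauses and Looping Clauses}

A \emph{counter machine} $M$ has states $1,\ldots,h$, with $h\geq2$, and
counters $a_1,\ldots,a_k$. A transition from a state $q$ to a state $q'$
increments a counter, decrements a non-zero counter, or tests that a counter is
zero. No transition leaves $h$. In any other state, exactly one transition
applies, whatever the counter values. On input $e$, the machine starts in state
$1$, with $a_1=e$ and the other counters zero, and it \emph{halts} if it
reaches $h$. Counter machines simulate Turing machines~\cite{Min}. So some
fixed machine has an undecidable halting set, and halting on all inputs is a
$\Pi^0_2$-complete property of machines.

We simulate $M$ with registers $p$ for the state, $a_1,\ldots,a_k$ for the
counters, a \emph{budget} $b$, some \emph{fuel} registers, and two test
registers $g$ and $o$. The tuple $\bar\pi$ has $\num h$ at $g$, has $\num 0$ at
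$o$, and has a term $s(s(y_i))$ everywhere else. Restarting a machine under a
budget is a standard way to deal with arbitrary initial configurations; see,
e.g.,~\cite{Mayr}.

We write instructions as simultaneous assignments, where $v+j$, for a register
$v$ and $j\geq-1$, denotes the term $s^{j+1}(x_v)$. Unless we say otherwise, an
instruction sets $g:=\num h$ and $o:=\num0$, sets $f:=f-1$ for each fuel
register $f$, and preserves the remaining registers. A transition from $q$ to
$q'$ becomes the \emph{transition instruction}
\[
g:=p+(h-q),\qquad p:=\num{q'},
\]
together with $a_j:=a_j+1$, or $a_j:=a_j-1$, or $o:=a_j$, according to its
kind. The following is immediate from the choice of $\bar\pi$.
\begin{itemize}
\item[$(\star)$] Let $c$ be admissible, with numerals in $p,a_1,\ldots,a_k$
that describe a configuration of $M$. The result of a transition instruction is
admissible exactly when the transition applies in $M$ and each fuel register of
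$c$ has the form $s^3(t)$. The result then describes the next configuration of
$M$.
\end{itemize}

\begin{theorem}[Inseparability]\label{th:insep}
There are an undecidable set $K\subseteq\mathbb N$ and clauses $C_e$,
$e\in\mathbb N$, with the following properties. Each $C_e$ has one predicate,
two body atoms, function symbols $0$ and $s$, no repeated variable in its head,
and no existential variable. It is obtained by inserting $\num e$ at four
places in one fixed clause. Moreover:
\begin{enumerate}
\item if $e\in K$, then $C_e$ has a loop from a ground atom to itself, and so
is not well-founded;
\item if $e\notin K$, then every loop of $C_e$ is structural, and so $C_e$ is
universally guarded.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a machine $M$ whose halting set $K$ is undecidable. Let $R_e$ have four
fuel registers $f_1,\ldots,f_4$. Besides the transition instructions, it has
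four \emph{restarts}, the $j$th being
\[
g:=p,\quad p:=\num1,\quad a_1:=\num e,\quad a_2,\ldots,a_k:=\num0,\quad
f_j:=b .
\]
So the $j$th restart refills $f_j$ and decrements the other three fuel
registers. Its result is admissible only if $p$ held $\num h$. Put
$C_e=C(R_e)$.

Suppose $M$ halts on $e$ after $N$ steps. Start with the admissible
configuration that describes the initial configuration of $M$, and has
$\num{4(N+1)}$ in $b$ and in every fuel register. Repeatedly simulate the $N$
steps and restart, using the four restarts in cyclic order. Each fuel register
is refilled once in every $4(N+1)$ steps, so it always holds a numeral. By
$(\star)$, this is an infinite ground run. Its entries are bounded, so it
repeats a configuration, and Lemma~\ref{lem:compile}(2) applies.

Suppose $M$ does not halt on $e$. We claim that a run contains at most one
restart. Otherwise, consider two consecutive restarts. The result of the first
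describes the initial configuration of $M$ on $e$. By $(\star)$, the following
steps simulate $M$ faithfully. The result of the second restart is admissible,
so $M$ has reached $h$, a contradiction.

A near-run has at most two steps that do not belong to its initial run. It
therefore contains at most three restarts, and for some $j$ it does not use the
$j$th. Each of its steps then removes one $s$ from $f_j$, and
Lemma~\ref{lem:compile}(3) applies.
\end{proof}

Call a procedure that accepts or rejects programs \emph{sound} if it accepts
only well-founded programs. Call it \emph{loop-based} if it rejects only
programs that have an unguarded loop.

\begin{corollary}\label{cor:nocheck}
No sound loop-based procedure terminates on all the clauses $C_e$. In
particular, no algorithm assigns to each program a finite set of goals such
that guardedness of all loops in their trees implies well-foundedness.
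\end{corollary}

\begin{proof}
Such a procedure would reject $C_e$ exactly when $e\in K$. Inspecting the trees
of finitely many computable goals is a loop-based procedure, and it terminates
by Section~\ref{sec:guard}.
\end{proof}

This rules out every computable choice of the substitutions left unspecified
in~\cite[Section 4.2]{KPS}. It also answers the challenge
of~\cite[Section 4(I)]{HKS} negatively, when the constructor test there is read
argument by argument, as in the paper~\cite{KPS} to which it refers for
details: that procedure is loop-based.

The corollary holds for the guardedness test of~\cite{KJS} as well. That test
asks for a \emph{recursive contraction}: the later atom must have a leaf at a
position where the earlier atom has a non-leaf subterm containing the same
symbol, the two atoms agreeing on the symbols above that position. Over $0$ and
$s$, a structural loop replaces an argument $s^{i+j}(u)$ by $s^i(u)$, where
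$j\geq1$ and $u$ is a variable or $0$. This is a recursive contraction. So, for
$e\notin K$, every tree of $C_e$ over its own signature is guarded in that
sense. The procedure of~\cite[Section 4]{KJS} inspects only such trees, and it
therefore cannot be both terminating and sound on all programs. Our argument
does not locate the step that fails, and says nothing against the verdicts of
that procedure on particular examples.

The construction also measures the distance between Checks 1--3 and
well-foundedness. Termination is known to be $\Pi^0_2$-complete for arbitrary
finite rewrite systems~\cite{EGZ}, and the checks do not lower that degree even
for one clause.

\begin{theorem}[Degree of well-foundedness]\label{th:pi2}
Well-foundedness is $\Pi^0_2$-complete for single clauses with two body atoms
over $0$ and $s$. This remains so for clauses that have no repeated head
variables, have no existential variables, and pass Checks 1--3.
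\end{theorem}

\begin{proof}
Given a machine $M$, let $R$ have one fuel register $f$ and an additional
register $u$ for the input. Its instructions are the transition instructions,
one of which is taken as $\bar r_0$, and the restart
\[
o:=f,\quad p:=\num1,\quad a_1:=u,\quad a_2,\ldots,a_k:=\num0,\quad f:=b,\quad
b:=b+1 .
\]
Applied to an admissible configuration, the restart gives an admissible result
exactly when $f$ holds $\num0$.

Suppose $M$ does not halt on some $e$. Start with numerals in all registers,
with $u=\num e$, $g=\num h$ and $o=f=b=\num0$. Restarting and simulating
$0,1,2,\ldots$ steps of $M$ in turn gives an infinite run.

Conversely, suppose $R$ has an infinite run. Replace each entry $s^j(t)$, where
$t$ does not have root $s$, by $s^j(0)$. This gives an infinite run of tuples
of numerals, in which $u$ has a constant value $\num e$. As transition
instructions decrease $f$, there are infinitely many restarts. If one of them
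sets $f$ to $\num n$, then exactly $n$ transition instructions precede the
next. By $(\star)$, they simulate the first $n$ steps of $M$ on $e$. These
values of $n$ are unbounded, so $M$ does not halt on $e$.

By Lemma~\ref{lem:compile}(1), $C(R)$ is well-founded if and only if $M$ halts
on all inputs. Its first body atom has $w$ where the head has $s(w)$. Its
second has $x_f$, in row $0$, where the head has $s(x_f)$. So each body atom
forms a guarded pair with the head, and neither is an instance of the head.
Hence $C(R)$ passes Checks 1--3.
\end{proof}

\section{From Clauses to Call Graphs}\label{sec:graphs}

The cases of one and two recursive calls account for every pattern of mutual
recursion.

\begin{theorem}[Classification]\label{th:class}
Let $\Gamma$ be a finite directed multigraph, and consider the programs with
call graph $\Gamma$, with arbitrary arities and function symbols.
\begin{enumerate}
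\item If $\Gamma$ has no directed cycle, all of them are universally guarded.
Otherwise, universal guardedness is $\Pi^0_1$-complete for them.
\item If $\Gamma$ is flat, well-foundedness is decidable for them in polynomial
time. Otherwise, it is $\Pi^0_2$-complete.
\item They admit a terminating, sound, loop-based procedure if and only if
$\Gamma$ is flat.
\end{enumerate}
\end{theorem}

\begin{proof}
Without a cycle, there are no loops. If $\Gamma$ is flat, use the algorithm of
Theorem~\ref{th:flat}. It is loop-based, because a program that is not
well-founded has an unguarded loop.

For the lower bounds, let $j\in\{1,2\}$, and suppose that distinct recursive
calls $e_1,\ldots,e_j$ leave a vertex $v$. Let $C$ be a clause
$Q(\bar t)\gets Q(\bar t_1),\ldots,Q(\bar t_j)$ without existential variables.
We construct a program with call graph $\Gamma$ that is well-founded exactly
when $C$ is, and universally guarded exactly when $C$ is. The remaining claims
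then follow from Theorem~\ref{th:count} for $j=1$, and from
Theorems~\ref{th:insep} and~\ref{th:pi2} for $j=2$.

For each vertex $u\neq v$ in the strongly connected component of $v$, choose
the first edge of a shortest path from $u$ to $v$, and call it a \emph{return
edge}. Take a predicate $Q_u$ for each vertex $u$, with one more argument than
$Q$. To an edge from $u$ to $u'$, assign the clause
\[
\begin{array}{rcll}
Q_v(\bar t,0)&\gets&Q_{u'}(\bar t_i,0)&\quad\mbox{if it is $e_i$,}\\
Q_u(\bar x,0)&\gets&Q_{u'}(\bar x,0)&\quad\mbox{if it is a return edge,}\\
Q_u(\bar x,s^{n+1}(0))&\gets&Q_{u'}(\bar x,s(0))
 &\quad\mbox{if it is the $n$th other edge, $n\geq1$.}
\end{array}
\]
Give each isolated vertex a unit clause.

Owing to its last argument, a clause of the third kind can be used only in a
path of length one. If that path is a loop, it is guarded by the last argument.
In any other path of positive length, the last argument is $0$ throughout.
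Deleting it, forgetting the subscripts of the predicates, and contracting the
return steps gives a path of $C$. The return edges form no cycle, so infinite
paths give infinite paths, and loops give loops with the same remaining
arguments at their ends. Conversely, inserting return steps lifts every path of
$C$, and lifts every loop to a loop from $Q_v$ to $Q_v$. The unchanged last
argument does not affect guardedness, so both equivalences follow.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Guardedness of all loops is a sufficient condition for well-foundedness, and it
can be decided for one coinductive tree. The obstacle lies in passing from one
tree to all trees. For flat programs, the counting condition of~\cite{KPS}
becomes undecidable, but it can be replaced by an exact polynomial-time test of
well-foundedness. For every other call graph, a terminating and sound checker
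must reject some programs in which every loop of every tree is guarded. Such a
checker cannot always justify a rejection by showing the programmer an
unguarded loop.

The main contributions of this paper are Theorems~\ref{th:count}
and~\ref{th:insep}, and the classification that follows from them. The number
of body atoms is optimal in both: a clause without body atoms has no loops, and
Theorem~\ref{th:flat} excludes inseparability for a clause with one.

Three questions remain. We have not tried to minimise the arity in
Theorem~\ref{th:insep}, and do not know its least possible value. We do not
know whether Theorem~\ref{th:count} holds without repeated head variables. Nor
do we know whether universal guardedness of flat programs is decidable when
counting is replaced by recursive contraction.

\end{document}
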